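\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{asm}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RF}{\mathrm{RF}}
\DeclareMathOperator{\diam}{diam}

\title{Uniform Consistency of Honest Random Forests:\\
An Exact Condition on the Geometry of the Leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
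Uniform consistency of honest regression forests is studied for an arbitrary
splitting rule, any number of trees and the usual bootstrap schemes. A covering
number of Hausdorff type, called the content, is attached to the leaves around a
point. For bounded responses, three conditions on the diameters, contents and
volumes of the leaves are shown to give strong uniform consistency. They are also
shown to be necessary for the error probabilities to decay at any fixed
polynomial rate. The conditions permit leaves with far fewer than $\log n$
observations, and a forest is exhibited for which any diverging leaf size is
enough. For centered forests, weak and strong uniform consistency are
characterised in terms of the depth, the subsample size and the number of trees.
In particular, averaging lowers the required order of the leaf size only when
the number of trees exceeds the order $\log n/\log\log n$.
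\end{abstract}

\tableofcontents

\section{Introduction}

A random forest \cite{Breiman} averages many piecewise constant regression
estimates. It is called honest if the observations that place the splits are
kept apart from those that are averaged in the leaves
\cite{AtheyImbens,WagerAthey}. Bladt and Lemvig \cite{BL} recently gave a
consistency theory for honest trees under general splitting rules. A tree is
weakly consistent at a point if the leaf around that point shrinks while its
expected number of observations, which we call its \emph{size}, diverges. Their
strongest conclusion, \cite[Theorem~2.7]{BL}, is weak and strong consistency
uniformly over $[0,1]^d$. It requires every leaf to shrink and to have size of
larger order than $\sqrt n$. Uniform consistency under bootstrapping and under
uniform splitting is left open there, and centered splitting is covered only
after a modification of the algorithm.

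Smaller leaves are allowed by other uniform results. Wager and Walther
\cite{WagerWalther} prove simultaneous concentration of leaf averages for leaves
of more than logarithmic size. For sub-Gaussian noise, and without honesty,
Bettinger, Portier and Saumard \cite[Theorems~4 and~7]{BPS} bound the stochastic
error in every leaf of size $k$ by a multiple of $\sqrt{\log n/k}$. Minimax rates
in supremum norm are obtained for particular forests in \cite{ZJB,BP}. These
arguments make each leaf accurate, and so they stop at $k\gg\log n$, the size
needed by a regular histogram.

It is well understood that a forest can do better than its trees. Leaves of
different shapes overlap little, which reduces the variance by logarithmic
factors \cite{LinJeon,Biau,Klusowski}, and averaging can repair the pointwise
failure of adaptive trees \cite{CKT}. Scornet \cite{Scornet} compares finite and
infinite forests uniformly in the covariate, for fixed data. Neumeyer, Rabe and
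Trabs \cite[Theorem~3.6]{NRT} bring the expected overlap of two leaves into a
uniform bound for centered forests with leaves of polynomial size. We are not
aware of earlier work that identifies what uniform consistency requires of a
general forest.

This paper gives such a description. Its basic quantity is the \emph{content} of
a family of leaves around a point, which measures how unlikely it is that the
sample misleads all of them at once. For bounded responses we obtain (i) a
uniform deviation bound for honest bootstrap forests, in which the content of a
positive fraction of the trees replaces the volume of the smallest leaf; (ii)
conditions for weak and strong uniform consistency, together with a converse
that holds for every honest forest; (iii) a necessary and sufficient condition
for uniform consistency of unmodified centered forests; and (iv) a forest that is
strongly uniformly consistent as soon as its depth and its leaf size diverge,
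however slowly. We also treat uniform splitting. For unbounded responses we prove
a sufficient condition only. It contains \cite[Theorem~2.7]{BL}, with $\sqrt n$
lowered to $\log^3n$.

Several tools are classical. We use the martingale bound of Yurinskii and of
Pinelis and Sakhanenko \cite{Yurinskii,PS} for norms of random sums. Our covering
argument adapts the sublinearity of Choquet integrals for Hausdorff content
\cite{Adams}, and it is used in the spirit of the duality proof of Frostman's
lemma \cite{Howroyd}. The converse uses the truncated second moment method of
detection theory \cite{IS}.

The paper is organised as follows. Section~\ref{sec:forest} gives the assumptions
and the main results, Theorems~\ref{thm:deviation}, \ref{thm:consistency}
and~\ref{thm:converse}. Section~\ref{sec:splitting} turns to general and concrete
splitting rules, where the main results are Theorems~\ref{thm:centered}
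and~\ref{thm:slow}. The proofs are collected in Section~\ref{sec:proofs}, and
Section~\ref{sec:disc} discusses what remains open. Appendix~\ref{sec:app}
contains two auxiliary inequalities.

\section{Consistency for a forest}\label{sec:forest}

We first describe the setup, which is the double bootstrap framework of
\cite{BL}, and define the content. Sufficiency and necessity of the resulting
conditions are then taken in turn.

\subsection{Assumptions}

The prediction sample $\CI=\{(X_i,Y_i):1\le i\le n\}$ consists of iid copies of
$(X,Y)$. The splits may use a second, independent sample $\CJ$. Thus our $n$ is
the $n_\CI$ of \cite{BL}. Indexing by a total sample size of the same order would
change none of the arguments. We write $\lambda$ for Lebesgue measure, and limits
are taken as $n\to\infty$.

\begin{asm}[Covariates]\label{asm:cov}
The vector $X\in[0,1]^d$ has a density $f$ with $0<\varepsilon\le f\le C_f<\infty$,
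and $r(x):=\E[Y\mid X=x]$ is continuous.
\end{asm}

A distribution is \emph{admissible} if it satisfies Assumption~\ref{asm:cov} and
$Y$ is bounded. Let $\omega$ be the least concave majorant of the modulus of
continuity of $r$, so that $\omega(0+)=0$.

\begin{asm}[Honesty]\label{asm:honest}
The forest has a deterministic number $B=B_n$ of trees. Each tree partitions
$[0,1]^d$ into finitely many rectangles of positive volume, with sides of the
form $(a,a']$, or $[0,a']$ at the boundary. The family of these $B$ partitions is
independent of $\CI$.
\end{asm}

The partitions may depend on $\CJ$, on resamples of $\CJ$, on auxiliary
randomness and on each other in any way. The leaf of tree $b$ that contains $x$
is denoted by $L_b(x)$.

\begin{asm}[Bootstrap weights]\label{asm:weights}
Tree $b$ gives non-negative weights $W^b=(W^b_1,\dots,W^b_n)$ to $\CI$. The
vectors $W^b$ are independent of each other and of $\CI$ and the partitions. For
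a deterministic integer $m=m_n\in[1,n]$, each $W^b$ has at most $m$ non-zero
entries, and there are constants $c_W,C_W>0$ such that
\begin{equation}\label{eq:mgf}
\log\E\exp\Big(\sum_{i=1}^nc_i\Big(W_i^b-\frac mn\Big)\Big)
\le C_W\frac mn\sum_{i=1}^nc_i^2
\qquad\text{whenever }\max_i|c_i|\le c_W.
\end{equation}
\end{asm}

\begin{ex}[Resampling schemes]
For $m$ draws with replacement,
$\E\exp(\sum_ic_iW_i^b)=(n^{-1}\sum_ie^{c_i})^m$, which gives \eqref{eq:mgf} with
$c_W=C_W=1$. For $m$ draws without replacement the same expression is an upper
bound, by Maclaurin's inequality. The choice $m=n$ then means no resampling. The
wild bootstrap is covered with $m=n$ if its iid weights have a fixed distribution
with mean one and an exponential moment.
\end{ex}

With the convention $0/0=0$, the trees and the forest are
\[
T_b(x)=\frac{\sum_iW_i^bY_i\one\{X_i\in L_b(x)\}}{\sum_iW_i^b\one\{X_i\in L_b(x)\}},
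\qquad \RF(x)=\frac1B\sum_{b=1}^BT_b(x).
\]
A leaf is called \emph{empty} if its denominator is zero.

\begin{defn}[Content]
For $x\in[0,1]^d$, the \emph{cost} of a non-empty set $S\subseteq\{1,\dots,B\}$ is
\[
v\log\frac{ev}{w},\qquad\text{where}\quad
v=\max_{b\in S}\lambda(L_b(x)),\quad w=\lambda\Big(\bigcap_{b\in S}L_b(x)\Big).
\]
It is infinite if $w=0$. The \emph{content} $H_x(S)$ is the smallest total cost
of a partition of $S$ into groups, and $H_x(\emptyset)=0$.
\end{defn}

The idea is that $nv$ extra observations in the common part of a group spoil all
of its leaves, and that the negative logarithm of the probability of such a
cluster has order $nv\log(ev/w)$. The cost increases with $S$. Hence $H_x$ is
increasing and subadditive, and
\begin{equation}\label{eq:trivial}
\max_{b\in S}\lambda(L_b(x))\le H_x(S)\le\sum_{b\in S}\lambda(L_b(x)).
\end{equation}
For $\eta\in(0,1]$ define
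\begin{gather*}
D_n=\max_x\frac1B\sum_{b=1}^B\diam L_b(x),\\
V_n(\eta)=\min_x\min_{|S|\ge\eta B}H_x(S),\qquad
v_n(\eta)=\min_x\min_{|S|\ge\eta B}\max_{b\in S}\lambda(L_b(x)).
\end{gather*}
The extrema are attained because there are finitely many leaves. At every point,
fewer than $\eta B$ leaves have volume below $v_n(\eta)$.

\begin{asm}[Consistency]\label{asm:cons}
For every $\eta\in(0,1]$:
\begin{enumerate}
\item[(I)] $D_n\to0$.
\item[(II)] $nV_n(\eta)/\log n\to\infty$.
\item[(III)] $m_nv_n(\eta)/(1+B_n^{-1}\log n)\to\infty$.
\end{enumerate}
\end{asm}

The mode of convergence is specified in each result. Condition (II) involves the
full sample size even under subsampling. The subsample size enters only through
(III).

\begin{prop}[Content and volume]\label{prop:compare}
For a constant $C$ depending only on $d$,
\[
v_n(\eta)\le V_n(\eta)\le v_n(\eta)\min\{B_n,\,C\log(e/v_n(\eta))\}.
\]
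Consequently, if $\liminf m_n/n>0$, then (II) implies (III).
\end{prop}

\subsection{Uniform consistency}

The following bound controls the average of the absolute errors of the trees. It
therefore also controls $|\RF(x)-r(x)|$.

\begin{thm}[Uniform deviation bound]\label{thm:deviation}
Let Assumptions~\ref{asm:cov}--\ref{asm:weights} hold with $|Y|\le M$, and let
$\eta\in(0,1]$ and $u\ge1$. Given the partitions, with probability at least
$1-4(n+1)^de^{-u}$,
\[
\sup_{x\in[0,1]^d}\frac1B\sum_{b=1}^B|T_b(x)-r(x)|
\le\omega(D_n)+CM\bigg(\eta+\sqrt{\frac{u}{nV_n(\eta)}}
+\sqrt{\frac{1+u/B}{m\,v_n(\eta)}}\bigg).
\]
The constant $C$ depends only on $d,\varepsilon,C_f,c_W$ and $C_W$.
\end{thm}

\begin{thm}[Uniform consistency of honest forests]\label{thm:consistency}
Let the distribution be admissible and let Assumptions~\ref{asm:honest}
and~\ref{asm:weights} hold.
\begin{enumerate}
\item[(i)] If Assumption~\ref{asm:cons} holds in probability, then
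$\sup_x|\RF(x)-r(x)|\to0$ in probability and in $L^p$ for every $p<\infty$.
\item[(ii)] If Assumption~\ref{asm:cons} holds almost surely, then
$\sup_x|\RF(x)-r(x)|\to0$ almost surely.
\end{enumerate}
\end{thm}

We refer to these conclusions as weak and strong uniform consistency. Truncation
extends them to unbounded responses. Let $\underline v_n$ be the smallest leaf
volume in the forest.

\begin{cor}[Unbounded responses]\label{cor:unbounded}
Let Assumptions~\ref{asm:cov}--\ref{asm:weights} hold, and suppose that
$\E[Y^2\mid X]\le K$ and $\E e^{t|Y|}<\infty$ for some $K,t>0$. If $D_n\to0$ and
$m_n\underline v_n/\log^3n\to\infty$ in probability (almost surely), then the
forest is weakly (strongly) uniformly consistent.
\end{cor}

The hypotheses of \cite[Theorem~2.7]{BL} imply these moment conditions,
Assumption~\ref{asm:cov}, $D_n\to0$ and $\sqrt n\,\underline v_n\to\infty$. That
theorem is therefore contained in the case $B=1$, $m=n$.

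\subsection{Necessity of the conditions}

No part of Assumption~\ref{asm:cons} can be weakened, for any forest, if error
probabilities are to decay polynomially. We state this for deterministic
partitions. By honesty, it applies to random ones conditionally on the splits.

\begin{thm}[Characterisation]\label{thm:converse}
Let Assumptions~\ref{asm:honest} and~\ref{asm:weights} hold with deterministic
partitions. The following are equivalent.
\begin{enumerate}
\item[(a)] Assumption~\ref{asm:cons} holds.
\item[(b)] For every admissible distribution and all $\delta,A>0$,
\[
\PP\Big(\sup_x|\RF(x)-r(x)|>\delta\Big)=O(n^{-A}).
\]
\item[(c)] For every admissible distribution there is $a>0$ such that, for all
$\delta>0$,
\[
\sup_x\PP(|\RF(x)-r(x)|>\delta)=O(n^{-a}).
\]
\end{enumerate}
\end{thm}

\begin{rmk}
Some rate is needed in (c) at this level of generality. A tree may have one leaf
of size $\log\log n$, which violates (II), and that leaf is still accurate with
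probability tending to one. For the centered forests below, a violation occurs at
many points simultaneously, and even weak uniform consistency then fails.
\end{rmk}

\section{Splitting rules}\label{sec:splitting}

\subsection{General splitting criteria}

Variation in a single side length is enough to make the content large. We say
that a rectangle whose first side has length $h$ is of \emph{class}
$\lfloor\log_2(1/h)\rfloor$.

\begin{lem}[Content and side lengths]\label{lem:classes}
If the leaves $L_b(x)$, $b\in S$, have volume at least $v$ and belong to $\ell$
different classes, then $H_x(S)\ge v\ell/2$.
\end{lem}

This yields a criterion for data-adaptive rules that concerns only one tree at
one point at a time.

\begin{prop}[Consistency under dispersed side lengths]\label{prop:general}
Suppose that, given $\CJ$, the trees are iid with at most $n$ leaves each, and
that $B_n\ge\log n$. Let $k_n$ and $\pi_n$ be positive deterministic sequences
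such that, almost surely,
\begin{gather*}
\sup_x\E[\diam L_1(x)\mid\CJ]\to0,\qquad
\sup_x\PP(n\lambda(L_1(x))<k_n\mid\CJ)\to0,\\
\sup_{x,i}\PP(L_1(x)\text{ is of class }i\mid\CJ)\le\pi_n.
\end{gather*}
If $m_nk_n/n\to\infty$ and $k_n/(\pi_n\log n)\to\infty$, then
Assumption~\ref{asm:cons} holds almost surely.
\end{prop}

The value $\pi_n=1$ is always permitted and gives the familiar requirement
$k_n\gg\log n$. Any rule with $\pi_n\to0$ improves on it.

\subsection{Concrete splitting criteria}

Here $\theta_1,\theta_2,\dots$ are iid infinite trees, independent of the data.
At sample size $n$, the forest consists of the first $B_n$ of them, stopped at
depth $s=s_n$. Throughout this subsection the weights satisfy
Assumption~\ref{asm:weights} with $m_n\ge n^{c}$ for some $c>0$, and consistency
means consistency for every admissible distribution.

\subsubsection{Uniform splitting}

At each node a feature is chosen uniformly, and the corresponding side is cut at
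a uniformly distributed position. The depth condition used for pointwise weak
consistency in \cite[Proposition~2.21]{BL} already gives strong uniform
consistency, provided that the number of trees diverges.

\begin{prop}[Strong uniform consistency under uniform splitting]\label{prop:uniform}
If $s_n\to\infty$, $B_n\to\infty$ and $\limsup s_n/\log m_n<1$, then the forest is
strongly uniformly consistent.
\end{prop}

\subsubsection{Centered splitting}

At each node, independently, feature $j$ is chosen with probability $p_j>0$, and
the corresponding side is halved. All leaves have size $k_n:=n2^{-s_n}$ under the
uniform design. If some $p_j<1/2$, a single tree has, with probability bounded
away from zero, a leaf that is never cut along feature $j$
\cite[Proposition~2.23]{BL}. For the forest we have a complete answer.

\begin{thm}[Uniform consistency under centered splitting]\label{thm:centered}
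Let $d\ge2$. Weak and strong uniform consistency of the centered forest are
equivalent, and they hold if and only if all of the following are satisfied:
\begin{enumerate}
\item[(1)] $s_n\to\infty$, and also $B_n\to\infty$ unless $d=2$ and $p_1=p_2=1/2$;
\item[(2)] for every $A>0$,
\[
\frac{k_n}{\min\{\log n,\ n^{A/B_n}\sqrt{\log n}\}}\to\infty;
\]
\item[(3)] $m_n2^{-s_n}/(1+B_n^{-1}\log n)\to\infty$.
\end{enumerate}
\end{thm}

\begin{rmk}
Suppose that (1) holds and $\liminf m_n/n>0$, as for Efron's bootstrap. If
$B_n=O(\log n/\log\log n)$, the criterion is $k_n/\log n\to\infty$, as for a
histogram. If $B_n\ge\log n$, it is $k_n/\sqrt{\log n}\to\infty$. The exponent
$1/2$ is the same for all $d\ge2$, although the variance reduction found in
\cite{Klusowski} improves with $d$. If $k_n\asymp(\log n)^\beta$ with
$1/2<\beta\le1$, the forest is uniformly consistent exactly when
$B_n\log\log n/\log n\to\infty$.
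\end{rmk}

\subsubsection{Centered splitting with random feature probabilities}

Let each tree first draw its own vector $(p_1,\dots,p_d)$ uniformly from the
simplex and then follow the centered scheme. This attains the largest gain
allowed by Proposition~\ref{prop:compare}.

\begin{thm}[Arbitrarily slowly growing leaves]\label{thm:slow}
Let $d\ge2$ and $B_n\ge\log n$. Weak and strong uniform consistency of this forest
are both equivalent to
\[
s_n\to\infty\quad\text{and}\quad m_n2^{-s_n}\to\infty.
\]
\end{thm}

For this scheme, these are the leaf conditions under which \cite{BL} obtains weak
consistency at a single point. Uniformity and almost sure convergence thus
require no increase of the leaf size.

\section{Proofs}\label{sec:proofs}

Constants $C$ may change from line to line. When $x$ is fixed we write $L_b$,
$\lambda_b$ and $H$ for $L_b(x)$, $\lambda(L_b(x))$ and $H_x$. The average of a
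function $g$ over $L_b$ is $\bar g_b=\lambda_b^{-1}\int_{L_b}g$. We put $q=m/n$
and $\phi(z)=e^z-1-z$.

\subsection{Proofs for Section~\ref{sec:forest}}

We begin with three deterministic lemmas, in which $x$ is fixed. Let $h_{bj}$ be
the side lengths of $L_b$. Define its \emph{shape} $a_b\in\N_0^d$ by
$a_{bj}=\lfloor\log_2(1/h_{bj})\rfloor$, and write $|a|=\sum_ja_j$. Then
\begin{equation}\label{eq:shape}
2^{-|a_b|-d}<\lambda_b\le2^{-|a_b|}.
\end{equation}

\begin{lem}[Leaves of similar shape]\label{lem:group}
Let $\rho\ge1$ be an integer. Suppose that $|a_b|=s$ for all $b\in S$, and that any
two of these shapes differ by at most $\rho-1$ in each coordinate. Then
$H(S)\le3d2^d\rho2^{-s}$.
\end{lem}

\begin{proof}
For every $j$, at least half of the $j$th side of $L_b$ lies to the left of $x_j$,
or at least half lies to the right. Sort $S$ accordingly into at most $2^d$
groups. Let $b_0$ be a member of a group. The $j$th side of the intersection of
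that group has length at least $\frac12\min_bh_{bj}\ge2^{-a_{b_0j}-\rho-1}$. Hence
$w\ge2^{-s-d(\rho+1)}$ and $v\le2^{-s}$, and the cost is at most
$2^{-s}(1+d(\rho+1)\log2)\le3d\rho2^{-s}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Put $v=v_n(\eta)$. The bounds $v\le V_n(\eta)\le Bv$ follow from
\eqref{eq:trivial}. Take $x$ and $S$ attaining $v$, and split $S$ according to
$s=|a_b|$. By \eqref{eq:shape} and Lemma~\ref{lem:group} with $\rho=s+1$,
\[
H(S)\le C\sum_{s\ge0:\ 2^{-s-d}<v}(s+1)2^{-s}\le Cv\log(e/v).
\]
So (II) gives $nvB/\log n\to\infty$ and $nv\log(e/v)/\log n\to\infty$. The second
limit forces $nv\to\infty$, since $v\log(e/v)$ increases on $(0,1]$. This is (III)
when $m$ has order $n$.
\end{proof}

The next lemma is the geometric core of the paper. It says that a function of
small entropy can have a large average only on a family of small content.

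\begin{lem}[Covering]\label{lem:cover}
There is a constant $C_d$, depending only on $d$, such that for every bounded
measurable $g\ge0$ on $[0,1]^d$ and every $\delta\in(0,1]$,
\[
H(\{b:\bar g_b\ge\delta\})\le C_d\,\delta^{-2}\int g\log(1+g).
\]
\end{lem}

\begin{proof}
Let $S=\{b:\bar g_b\ge\delta\}$. For almost every $y$, define $\iota(y)\in\N_0^d$
by $2^{-\iota_j(y)-1}<|y_j-x_j|\le2^{-\iota_j(y)}$. The set where $\iota(y)=i$ has
volume at most $2^{-|i|}$, and $\iota(y)\ge a_b$ coordinatewise for $y\in L_b$. By
\eqref{eq:shape},
\[
\int_{L_b}2^{(|\iota(y)|-|a_b|)/2}\,dy
\le2^{-|a_b|}(1-2^{-1/2})^{-d}\le8^d\lambda_b.
\]
Put $\gamma=\delta/(2\cdot8^d)$ and
$L_b'=\{y\in L_b:g(y)\ge\gamma2^{(|\iota(y)|-|a_b|)/2}\}$. It follows that
\begin{equation}\label{eq:half}
\int_{L_b'}g\ge\delta\lambda_b/2\qquad(b\in S).
\end{equation}

We first construct a fractional cover of the shapes. A \emph{cube} $Q$ of side
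$\rho(Q)=\rho\in\{1,2,4,\dots\}$ is a product of $d$ sets of the form
$\{l\rho,\dots,(l+1)\rho-1\}$ with $l\in\N_0$. Two cubes are nested or disjoint.
When $g(y)\ge\gamma$, let $\rho_y$ be the least power of two that is at least
$1+2\log_2(g(y)/\gamma)$. Then
\[
\rho_y\le6\log_2(1+g(y)/\gamma)\le9\gamma^{-1}\log(1+g(y)).
\]
Let $\mathcal Q_y$ consist of the cubes of side $\rho_y$ that meet
$\prod_j[\iota_j(y)-\rho_y+1,\iota_j(y)]$. There are at most $2^d$ of them. When
$g(y)<\gamma$, let $\mathcal Q_y$ be empty. If $y\in L_b'$, then
$0\le\iota_j(y)-a_{bj}\le\rho_y-1$ for every $j$, so some cube of $\mathcal Q_y$
contains $a_b$. With $\nu_Q=\int g(y)\one\{Q\in\mathcal Q_y\}\,dy$, we obtain from
\eqref{eq:half} and the bound on $\rho_y$ that
\begin{equation}\label{eq:fractional}
\sum_{Q\ni a_b}\nu_Q\ge\delta2^{-|a_b|-d-1}\quad(b\in S),\qquad
\sum_Q\rho(Q)\nu_Q\le\frac{9\cdot2^d}{\gamma}\int g\log(1+g).
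\end{equation}

We now extract a cover. Put $F_Q=\sum_{Q'\supseteq Q}\nu_{Q'}$, and for $t>0$ let
\[
\mathcal T_t=\{Q:F_Q-\nu_Q<t\le F_Q\},\qquad
\Phi(t)=\sum_{Q\in\mathcal T_t}\rho(Q).
\]
Then $\int_0^\infty\Phi=\sum_Q\rho(Q)\nu_Q$. Since $g$ is bounded, $\nu_Q=0$ for
all large cubes. Along the decreasing chain of cubes containing $a_b$, the number
$F_Q$ therefore increases from $0$ to $\sum_{Q\ni a_b}\nu_Q$. Thus $\mathcal T_t$
covers $a_b$ whenever $b\in S$ and $t\le\delta2^{-|a_b|-d-1}$. For each
$s\in\N_0$, choose $t_s$ in $J_s=(\delta2^{-s-d-2},\delta2^{-s-d-1}]$ such that
$\Phi(t_s)$ is at most the average of $\Phi$ over $J_s$. Apply
Lemma~\ref{lem:group} to each set $\{b\in S:|a_b|=s,\ a_b\in Q\}$ with
$Q\in\mathcal T_{t_s}$. The intervals $J_s$ are disjoint, so
\[
H(S)\le3d2^d\sum_s2^{-s}\Phi(t_s)\le\frac{3d\,2^{2d+2}}{\delta}\int_0^\infty\Phi.
\]
The second part of \eqref{eq:fractional} finishes the proof.
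\end{proof}

\begin{lem}[Trimming]\label{lem:trim}
Let $\tau>0$ and $\delta\in(0,1]$. There is a set $S$ with $H(S)\le C_d\tau/\delta$
such that $\kappa=B^{-1}\sum_{b\notin S}\one_{L_b}/\lambda_b$ satisfies
$\int\phi(\tau\kappa)\le\tau\delta$.
\end{lem}

\begin{proof}
For $\alpha\in[0,1]^B$ put $\kappa_\alpha=B^{-1}\sum_b\alpha_b\one_{L_b}/\lambda_b$.
Choose $\alpha$ to minimise
\[
\frac1\tau\int\phi(\tau\kappa_\alpha)-\frac\delta B\sum_b\alpha_b,
\]
and let $g=e^{\tau\kappa_\alpha}-1$. The partial derivative in $\alpha_b$ equals
$(\bar g_b-\delta)/B$. Hence $\bar g_b\ge\delta$ if $\alpha_b<1$, and
$\bar g_b\le\delta$ if $\alpha_b>0$. As $\phi(z)\le z(e^z-1)$ for $z\ge0$,
\[
\int\phi(\tau\kappa_\alpha)\le\int g\log(1+g)=\tau\int g\kappa_\alpha
=\frac\tau B\sum_b\alpha_b\bar g_b\le\tau\delta.
\]
Take $S=\{b:\alpha_b<1\}$. Then $\kappa\le\kappa_\alpha$, and
Lemma~\ref{lem:cover} gives $H(S)\le C_d\delta^{-2}\tau\delta$.
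\end{proof}

We also need an estimate for a single leaf. Let $\mu$ be the distribution of $X$,
and write $r_L=\E[Y\mid X\in L]$. The symbol $\xi$ stands either for $Y$ or for
the constant $1$.

\begin{lem}[One leaf]\label{lem:leaf}
Let $(X,Y)$ have any distribution with $|Y|\le1$, and let $L=L_b(x)$ be a
deterministic leaf with $\mu(L)>0$. Put
$\Delta^\xi=\sum_iW_i^b\xi_i\one_L(X_i)-m\E[\xi\one_L(X)]$. Then
\[
|T_b(x)-r_L|\le\frac{|\Delta^1|+|\Delta^Y|}{m\mu(L)},\qquad
\E|T_b(x)-r_L|\le C\min\{1,(m\mu(L))^{-1/2}\}.
\]
The second bound also holds for the probability that $L$ is empty, and this
probability is at least $(1-\mu(L))^m$.
\end{lem}

\begin{proof}
We have $|T_b(x)|\le1$ and $m\mu(L)(T_b(x)-r_L)=\Delta^Y-T_b(x)\Delta^1$, also when
$L$ is empty. Expanding \eqref{eq:mgf} at zero gives $\E W_i^b=q$ and
$\operatorname{Var}(\sum_ic_iW_i^b)\le2C_Wq\sum_ic_i^2$. Conditioning on $\CI$, we
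find $\E(\Delta^\xi)^2\le(2C_W+1)m\mu(L)$. This proves both bounds. For
$Y\equiv1$, the error $|T_b(x)-r_L|$ is the indicator that $L$ is empty. The last
claim holds because at most $m$ weights are non-zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deviation}]
Condition on the partitions and rescale so that $M=1$. Write $v=v_n(\eta)$ and
$V=V_n(\eta)$, and let $\delta$ be the sum of the two square roots in the
statement. Put $e_b(x)=|T_b(x)-r_{L_b(x)}|\le2$. For $x\in L$ we have
$|r_L-r(x)|\le\omega(\diam L)$, and $\omega$ is concave. It is therefore enough to
show that, with the stated probability,
\begin{equation}\label{eq:stoch}
\sup_x\frac1B\sum_be_b(x)\le C(\eta+\delta).
\end{equation}
Continuity of $r$ plays no part in this. We may assume
$\delta\le\min\{c_W,1/2\}$, since otherwise \eqref{eq:stoch} is trivial. In the
first three steps $x$ is fixed.

\emph{Step 1: discarding trees.} Apply Lemma~\ref{lem:trim} with
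$\tau=\delta V/(2C_d)$. Then $H(S)<V$, so $|S|<\eta B$. The set
$G=\{b\notin S:\lambda_b\ge v\}$ omits fewer than $2\eta B$ trees. Define
\begin{align*}
Z^\xi&=\frac1B\sum_{b\in G}\frac1{n\lambda_b}
\Big|\sum_i\xi_i\one_{L_b}(X_i)-n\E[\xi\one_{L_b}(X)]\Big|,\\
Z_*^\xi&=\frac1B\sum_{b\in G}\frac1{m\lambda_b}
\Big|\sum_i(W_i^b-q)\xi_i\one_{L_b}(X_i)\Big|.
\end{align*}
Lemma~\ref{lem:leaf} and $\mu(L_b)\ge\varepsilon\lambda_b$ give
\begin{equation}\label{eq:split}
\frac1B\sum_be_b(x)\le4\eta+\varepsilon^{-1}(Z^1+Z^Y+Z_*^1+Z_*^Y).
\end{equation}

\emph{Step 2: the observations.} By the Cauchy--Schwarz inequality,
$\E Z^\xi\le\sqrt{C_f/(nv)}\le C\delta$. Moreover, $Z^\xi$ is the $\ell^1$ norm of
the centered sum of the independent vectors
$(\xi_i\one_{L_b}(X_i)/(nB\lambda_b))_{b\in G}$, whose norms are at most
$\kappa(X_i)/n$. Lemma~\ref{lem:norm} with $t=n\tau$ yields
\[
\log\E e^{n\tau(Z^\xi-\E Z^\xi)}\le nC_f\int\phi(\tau\kappa)\le C_fn\tau\delta.
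\]
Thus $Z^\xi\le C\delta+u/(n\tau)$ with probability at least $1-e^{-u}$. Here
$u/(n\tau)=2C_du/(nV\delta)\le2C_d\delta$.

\emph{Step 3: the weights.} Let $t=\delta Bmv$ and
$c_b=t/(Bm\lambda_b)$, so that $c_b\le\delta\le c_W$ for $b\in G$. Let $n_b$ be
the number of $X_i$ in $L_b$. We use the independence of the $W^b$, the inequality
$e^{|z|}\le e^z+e^{-z}$ and \eqref{eq:mgf} to get
\begin{align*}
\log\E[e^{tZ_*^\xi}\mid\CI]&\le B\log2+C_Wq\sum_{b\in G}c_b^2n_b\\
&\le B\log2+\frac{C_W\delta t}{B}\sum_{b\in G}\frac{n_b}{n\lambda_b}
\le B\log2+C_W\delta t(C_f+Z^1).
\end{align*}
Since $(B\log2+u)/t\le\delta$, we have $Z_*^\xi\le\delta+C_W\delta(C_f+Z^1)$ with
probability at least $1-e^{-u}$. By Step 2, the right side of \eqref{eq:split} is
at most $C(\eta+\delta)$ with probability at least $1-4e^{-u}$.

\emph{Step 4: uniformity.} With the probability stated in the theorem, this bound
holds at every point of $\{0,1/n,\dots,1\}^d$. Take any $x$, and a closed grid cell
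containing it. Since $\delta\le1/2$, we have $v\ge4/n$. A leaf $L_b(x)$ of volume
at least $v$ then has all its sides longer than $1/n$. It contains a corner $z$ of
the cell, and $e_b(x)=e_b(z)$ for that corner. Summing over the $2^d$ corners,
\[
\frac1B\sum_be_b(x)\le2\eta+\sum_z\frac1B\sum_be_b(z).
\]
This proves \eqref{eq:stoch}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Take $u=(d+2)\log(n+1)$ in Theorem~\ref{thm:deviation}. For fixed $\eta$, the
bound fails with unconditional probability at most $4n^{-2}$. By the
Borel--Cantelli lemma it holds for all large $n$, almost surely. Its right side
tends to $CM\eta$ in the assumed mode. Let $\eta\downarrow0$ along a sequence.
Convergence in $L^p$ follows because the error is at most $2M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unbounded}]
Let $M=3t^{-1}\log n$. Outside an event of probability $O(n^{-2})$, the forest is
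unchanged when each $Y_i$ in $\CI$ is replaced by $Y_i\one\{|Y_i|\le M\}$. The
truncation changes each $r_L$ by at most $K/M$. Apply \eqref{eq:stoch} to the
truncated responses with $u=(d+2)\log(n+1)$ and $\eta=1/(nB)$. For this $\eta$ we
have $V_n(\eta)=v_n(\eta)=\underline v_n$. With probability $1-O(n^{-2})$,
\[
\sup_x|\RF(x)-r(x)|\le\omega(D_n)+\frac KM
+CM\Big(\frac1n+\sqrt{\frac{\log n}{m\underline v_n}}\Big).
\]
Conclude as in the previous proof.
\end{proof}

Both converse results rest on the next lemma. It concerns the \emph{null model},
in which $X$ is uniform and $Y$ is an independent symmetric sign, so that
$r\equiv0$. Put
\[
\zeta_n=\max_x\frac1B\sum_b\min\{1,(m\lambda(L_b(x)))^{-1/2}\}.
\]

\begin{lem}[Planting]\label{lem:plant}
Given $\eta,K,a>0$, there are $\delta,\zeta>0$ and $n_0$ with the following
property. Let the partitions be deterministic, with $n\ge n_0$ and
$\zeta_n\le\zeta$. Let $x_1,\dots,x_N$ be points, and let $S_1,\dots,S_N$ be sets
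of at least $\eta B$ trees each, such that the regions
$\bigcup_{b\in S_i}L_b(x_i)$ are pairwise disjoint. Suppose that one of the
following holds for all $i$:
\[
\text{(A)}\quad nH_{x_i}(S_i)\le K\log n,\qquad\qquad
\text{(B)}\quad m\sum_{b\in S_i}\lambda(L_b(x_i))\le K\log n.
\]
Then, in the null model,
\[
\PP\Big(\max_{i\le N}\RF(x_i)>\delta\Big)\ge\frac1{4(1+n^a/N)}.
\]
\end{lem}

\begin{proof}
Put $\gamma=\min\{1/2,a/(8K)\}$ and $\delta=\gamma\eta/2$. We shall construct
probability measures $\PP_i$, with densities $\Lambda_i$ relative to $\PP$, such
that
\begin{equation}\label{eq:tilt}
\E[\Lambda_i\Lambda_{i'}]\le1\quad(i\ne i'),\qquad
\PP_i(\Lambda_i>n^a)\le\tfrac14,\qquad
\PP_i(\RF(x_i)\le\delta)\le\tfrac14.
\end{equation}
Then $Z=N^{-1}\sum_i\Lambda_i\one\{\Lambda_i\le n^a,\ \RF(x_i)>\delta\}$ satisfies
$\E Z\ge1/2$ and $\E Z^2\le1+n^a/N$. The claim follows from
$\PP(Z>0)\ge(\E Z)^2/\E Z^2$.

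\emph{Case (A).} Take a partition of $S_i$ that attains $H_{x_i}(S_i)$. To a group
with largest volume $v$ and intersection $R$, attach the function
$v\one_R/\lambda(R)$. Let $g_i$ be the maximum of these functions. It takes values
in $\{0\}\cup[1,\infty)$, its average over $L_b(x_i)$ is at least one for every
$b\in S_i$, and for large $n$,
\[
\int g_i\le\int g_i\log(eg_i)\le H_{x_i}(S_i)\le1.
\]
Under $\PP_i$, leave the weights unchanged and let the observations be iid with
density
\[
\frac{1+\gamma g_i(x)(1+y)}{1+\gamma\int g_i}
\]
relative to the null model. For $i\ne i'$ we have $g_ig_{i'}=0$, so
\[
\E[\Lambda_i\Lambda_{i'}]=\bigg(\frac{1+\gamma\int g_i+\gamma\int g_{i'}}
{(1+\gamma\int g_i)(1+\gamma\int g_{i'})}\bigg)^n\le1.
\]
Next, $\log\Lambda_i$ is bounded by the non-negative variable
$\sum_l\log(1+\gamma g_i(X_l)(1+Y_l))$. Its mean under $\PP_i$ is at most
\[
\frac n2\int(1+2\gamma g_i)\log(1+2\gamma g_i)
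\le\gamma n\int g_i\big(1+\log(1+g_i)\big)
\le2\gamma nH_{x_i}(S_i)\le\frac a4\log n.
\]
Markov's inequality gives the second part of \eqref{eq:tilt}. Under $\PP_i$, the
mean response in $L_b(x_i)$ is $\gamma\bar g/(1+\gamma\bar g)$, where $\bar g$ is
the average of $g_i$ over that leaf. This is non-negative for every $b$, and at
least $2\gamma/3$ for $b\in S_i$. The density of $X$ is at least $1/2$, so
Lemma~\ref{lem:leaf} gives $\E_i(2\gamma\eta/3-\RF(x_i))_+\le C\zeta_n$. The third
part follows when $\zeta$ is small.

\emph{Case (B).} Let $I_i$ be the set of indices $l$ such that $X_l\in L_b(x_i)$
and $W_l^b>0$ for some $b\in S_i$. Put $\Lambda_i=\prod_{l\in I_i}(1+\gamma Y_l)$.
Under $\PP_i$ the covariates and weights keep their joint distribution. Given
them, the responses are independent signs, with mean $\gamma$ on $I_i$ and mean
zero elsewhere. The sets $I_i$ are disjoint, so $\E[\Lambda_i\Lambda_{i'}]=1$. Also
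$\log\Lambda_i\le\gamma|I_i|$ and $\E_i|I_i|\le K\log n$, which gives the second
part of \eqref{eq:tilt}.

Given the covariates and weights, $T_b(x_i)$ has non-negative mean under $\PP_i$,
and this mean equals $\gamma$ if $b\in S_i$ and the leaf is not empty. Its
conditional variance is at most that under $\PP$, whose expectation is
$\E T_b(x_i)^2\le\E|T_b(x_i)|$. Lemma~\ref{lem:leaf} and Jensen's inequality give
$\E_i(\gamma\eta-\RF(x_i))_+\le C\sqrt{\zeta_n}$. The third part again follows
when $\zeta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Theorem~\ref{thm:deviation}, with small $\eta$ and $u=(d+A)\log(n+1)$, shows that
(a) implies (b). Clearly (b) implies (c). Assume (c). By boundedness,
$\sup_x\E|\RF(x)-r(x)|\to0$ for every admissible distribution. Let $X$ be uniform
from now on. The choice $Y\equiv1$ gives
\begin{equation}\label{eq:empty}
\sup_x\frac1B\sum_b\PP(L_b(x)\text{ is empty})\to0.
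\end{equation}

Suppose that (I) fails. Along a subsequence, $D_n$ stays away from zero and is
attained at points $x_n$ converging to some $x_0$. Take $Y=\|X-x_0\|$. For a
rectangle $L$, the mean $r_L$ is at least a quarter of its longest side, hence at
least $\diam L/(4\sqrt d)$. Conditioning on the weights and on which observations
fall in the leaf gives $\E T_b(x)=r_{L_b(x)}\PP(L_b(x)\text{ is not empty})$. By
\eqref{eq:empty}, $\E\,\RF(x_n)\ge D_n/(4\sqrt d)-o(1)$. But $r(x_n)\to0$, which is
a contradiction.

By (I), $v_n(\eta)\le1/2$ eventually for every $\eta\le1/2$. Lemma~\ref{lem:leaf}
then bounds the left side of \eqref{eq:empty} from below by
$\eta\exp(-2mv_n(\eta))$. Therefore $mv_n(\eta)\to\infty$ for these $\eta$, and by
monotonicity for all $\eta$. Since $\zeta_n\le\eta+(mv_n(\eta))^{-1/2}$, we have
$\zeta_n\to0$.

If (II) fails, then (A) holds with $N=1$ along a subsequence, for some $\eta$ and
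$K$. If (III) fails, then $mv_n(\eta)\to\infty$ forces $Bmv_n(\eta)=O(\log n)$
along a subsequence, and (B) holds with $N=1$. In either case, for every $a>0$,
Lemma~\ref{lem:plant} provides $\delta>0$ such that
$\sup_x\PP(\RF(x)>\delta)\ge n^{-a/2}/8$ for infinitely many $n$ in the null
model. This contradicts (c).
\end{proof}

\subsection{Proofs for Section~\ref{sec:splitting}}

\begin{proof}[Proof of Lemma~\ref{lem:classes}]
Consider a group with largest volume $v'$, and let $\rho$ be the ratio of the
longest to the shortest first side in it. Comparison with the leaf whose first
side is longest shows that the intersection has volume at most $v'/\rho$. So the
group costs at least $v\log(e\rho)$. It contains at most
$2+\log_2\rho\le2\log(e\rho)$ classes. Now sum over the groups of a partition.
\end{proof}

Call a family $\mathcal E$ of rectangles \emph{$\eta$-rare} if, at every $x$,
fewer than $\eta B$ of the leaves $L_b(x)$ belong to $\mathcal E$.
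Lemma~\ref{lem:rare} bounds the probability that a family is not $\eta$-rare.

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Fix $\eta\le1/2$. Since $n\le e^B$, there is a constant $\rho\in(0,1)$ such that
\[
(2n+2)(Bn)^d2^B\rho^{\eta B/2}\le n^{-2}\qquad(n\ge2).
\]
Consider the following families: the rectangles of diameter above $\eta$; the
rectangles of volume below $k_n/n$; and, for each
$E\subseteq\{0,\dots,\lfloor\log_2n\rfloor\}$ with $|E|\le\rho/\pi_n$, the
rectangles with class in $E$. There are at most $2n+2$ families. Almost surely for
large $n$, each contains $L_1(x)$ with conditional probability at most $\rho$ given
$\CJ$, for every $x$. On this $\CJ$-measurable event, Lemma~\ref{lem:rare} shows
that all of them are $\eta$-rare with conditional probability at least $1-n^{-2}$.
By the Borel--Cantelli lemma, they are almost surely all $\eta$-rare for large $n$.

It follows that $D_n\le\eta(1+\sqrt d)$ and $v_n(\eta)\ge k_n/n$. Any $2\eta B$
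leaves at a point include at least $\eta B$ of volume at least $k_n/n\ge1/n$.
Their classes are at most $\log_2n$, so they occupy more than $\rho/\pi_n$
classes. Lemma~\ref{lem:classes} gives $nV_n(2\eta)\ge\rho k_n/(2\pi_n)$. As
$\eta$ is arbitrary, (I)--(III) follow.
\end{proof}

\begin{lem}[Shrinkage]\label{lem:shrink}
In each of the three concrete schemes, $s_n\to\infty$ and $B_n\to\infty$ imply
$D_n\to0$ almost surely. For centered splitting with $d=2$ and $p_1=p_2=1/2$, the
condition $s_n\to\infty$ is enough.
\end{lem}

\begin{proof}
A split retains, in conditional expectation, at most $3/4$ of the side that it
cuts. At depth $h$, the expected diameter of the cell of any $x$ is thus at most
$\sum_j\E(1-p_j/4)^h$, with $p_j=1/d$ for uniform splitting. This tends to zero as
$h\to\infty$. Given $\eta$, choose $h$ so that the diameter exceeds $\eta$ with
probability at most $4^{-2/\eta}$. For the first $B$ trees at depth $h$,
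Lemma~\ref{lem:rare} shows that such cells are $\eta$-rare except with probability
$(B2^h)^d2^{-B}$, once $\eta B\ge2d$. This is summable in $B$. Diameters decrease
with depth, so there is an almost surely finite $B_0$ such that
$D_n\le\eta(1+\sqrt d)$ whenever $B_n\ge B_0$ and $s_n\ge h$.

In a centered tree, the descendants of a node that are reached without a split on
feature $j$ form a Galton--Watson tree with offspring mean $2(1-p_j)$. If
$p_1=p_2=1/2$, all these trees are almost surely finite. Every infinite path then
splits on both features infinitely often. By K\"onig's lemma, the largest diameter
in each $\theta_b$ tends to zero with the depth. This covers $B_n<B_0$ as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Lemma~\ref{lem:shrink} gives (I). Suppose that $x$ has relative position
$z\in[0,1]$ in the side being cut. The retained proportion $R$ satisfies
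$\PP(R\le t)=(t-z)_++(t-1+z)_+\le t$ for $t\in[0,1]$. Successive conditioning gives
$\E\lambda(L_b(x))^{-t}\le(1-t)^{-s}$ for $t\in(0,1)$. Choose $\beta\in(0,1/2)$
with $s\le(1-2\beta)\log m$ eventually. By Markov's inequality with small $t$,
there is $c'>0$ such that
\[
\sup_x\PP(\lambda(L_b(x))<m^{\beta-1})
\le m^{-t(1-\beta)-(1-2\beta)\log(1-t)}\le n^{-c'}.
\]
Each tree has $2^s\le n$ leaves. By Lemma~\ref{lem:rare},
\[
\PP(v_n(\eta)<m^{\beta-1})\le(Bn)^d2^Bn^{-c'\eta B/2}
\]
for large $n$, and this is summable because $B_n\to\infty$. Almost surely,
$nV_n(\eta)\ge mv_n(\eta)\ge n^{c\beta}$ eventually. This gives (II) and (III), and
Theorem~\ref{thm:consistency} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:centered}]
The shape of $L_b(x)$ is its vector of split counts, which is multinomial with
parameters $s$ and $p$. Its class is the first count.

\emph{Sufficiency.} Lemma~\ref{lem:shrink} gives (I), and (3) is (III). By (3),
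$2^s\le n$ eventually. Every class has probability at most $C_p/\sqrt s$, for a
constant $C_p$. Fix $\eta$, and put
\[
A=\frac{2(d+3)}\eta,\qquad\rho=2^{-2(d+1)/\eta}n^{-A/B},\qquad
\ell=\frac{\rho\sqrt s}{C_p}.
\]
Suppose that $\eta B\ge2d$. There are at most $2n$ sets $E\subseteq\{0,\dots,s\}$.
By Lemma~\ref{lem:rare}, the rectangles with class in $E$ are $\eta$-rare for every
$E$ with $|E|\le\ell$, except with probability at most
\[
2n(Bn)^d2^B\rho^{\eta B/2}\le2n^{d+1}2^{(d+1)B}\rho^{\eta B/2}=2n^{-2}.
\]
Outside that event, Lemma~\ref{lem:classes} gives $V_n(\eta)\ge2^{-s}\ell/2$. If
$\eta B<2d$, then $\ell\le1$ for large $n$, and the same bound follows from
$V_n(\eta)\ge2^{-s}$. So there is $c_\eta>0$ such that, almost surely for large $n$,
\[
nV_n(\eta)\ge k_n\max\{1,\ c_\eta\sqrt s\,n^{-A/B}\}.
\]
Along the indices with $s\ge\frac12\log_2n$, condition (2) gives (II). Along the
other indices $k_n\ge\sqrt n$, and (II) is clear. Theorem~\ref{thm:consistency}
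gives strong uniform consistency.

\emph{Necessity of (1).} Assume weak uniform consistency, and let $X$ be uniform.
The forest is constant on $[0,2^{-s}]^d$. Taking for $Y$ the first coordinate of
$X$ shows that $s\to\infty$. For $Y\equiv1$, Lemma~\ref{lem:leaf} gives
$\E[1-\RF(x)]\ge(1-2^{-s})^m$. Hence
\begin{equation}\label{eq:basic}
s\to\infty,\qquad m2^{-s}\to\infty.
\end{equation}
In particular, $\zeta_n\to0$ and $2^s\le n$ eventually.

Outside the exceptional case, some $p_j$ is below $1/2$, and the Galton--Watson
tree in the proof of Lemma~\ref{lem:shrink} is supercritical. With positive
probability, $\theta_1$ has at every depth a leaf whose $j$th side is $[0,1]$. On
that event, take a point $x$ of this leaf with $x_j=0$, and let $Y$ be the $j$th
coordinate of $X$. Then $r(x)=0$, all trees are non-negative, and
$T_1(x)\to1/2$ in probability by Lemma~\ref{lem:leaf}. The error is at least
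$1/(4B)$ with probability bounded away from zero. So $B\to\infty$.

\emph{Necessity of (2) and (3).} Suppose that one of them fails. By
\eqref{eq:basic}, we may pass to a subsequence along which, for some constants $K$
and $A$, one of the following holds:
\begin{align}
&Bm2^{-s}\le K\log n,\label{eq:failB}\\
&B\to\infty\quad\text{and}\quad
k_n\le K\min\{\log n,\ n^{A/B}\sqrt{\log n}\}.\label{eq:failA}
\end{align}
Indeed, a failure of (2) with bounded $B$ is included in \eqref{eq:failB}. In both
cases $s$ has order $\log n$, because $m\ge n^c$.

Let $h=\lfloor s\min_jp_j/(2d)\rfloor$ and $N_0=2^h$, so that $N_0\ge n^{c'}$ for
some $c'>0$. For $i\le N_0$, let $x_i$ be the center of the diagonal cube
$R_i=((i-1)2^{-h},i2^{-h}]^d$, with the usual convention at zero. If all split
counts of $L_b(x_i)$ are at least $h$, then $L_b(x_i)\subseteq R_i$. We show the
following for some fixed $\eta>0$. With probability bounded away from zero, at
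least $\sqrt{N_0}/8$ indices $i$ have a set $S_i$ of at least $\eta B$ such leaves
which satisfies (B) under \eqref{eq:failB}, and (A) under \eqref{eq:failA}, with a
fixed constant. Lemma~\ref{lem:plant}, applied given the partitions with $a=c'/3$,
then contradicts weak uniform consistency in the null model.

Under \eqref{eq:failB}, let $S_i$ be the set of trees whose split counts at $x_i$
are all at least $h$. As $h\le sp_j/2$ for every $j$, we have $\PP(b\in S_i)\to1$,
uniformly in $b$ and $i$. By Markov's inequality, with probability tending to one,
at least half of the sets $S_i$ have $B/2$ or more members. They satisfy (B).

Under \eqref{eq:failA}, put $\ell=\min\{\sqrt s,K\log n/k_n\}$. Then $\ell\ge1$ and
$\ell/\sqrt s\ge n^{-A/B}/2$. Let $S_i$ be the set of trees whose shape at $x_i$
lies in
\[
\mathcal W=\{a\in\N_0^d:|a|=s,\ |a_j-sp_j|\le d\ell\text{ for all }j\}.
\]
For large $n$, these shapes have all counts at least $h$. Also
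$|\mathcal W|\ge\ell^{d-1}$, as one sees by choosing $a_j$ within $\ell$ of $sp_j$
for $j<d$. Dyadic intervals around a point are nested, so the leaves in $S_i$ have
an intersection of volume at least $2^{-s-d^2\ell}$. Therefore
\[
nH_{x_i}(S_i)\le k_n(1+d^2\ell)\le(1+d^2)K\log n,
\]
which is (A). It remains to find enough large sets $S_i$.

Call tree $b$ \emph{typical} for $i$ if the split counts of $x_i$ in its first $dh$
levels are within Euclidean distance $3\sqrt s$ of $dhp$. By Chebyshev's
inequality this fails with probability at most $1/9$. Two applications of Markov's
inequality show that, with probability at least $1/2$, at least $N_0/2$ indices $i$
have $B/2$ or more typical trees. Condition on the first $dh$ levels of all trees,
within this event.

After $dh$ splits some feature has been split at least $h$ times. Hence the points
$x_i$ lie in different nodes of every tree. The remaining split counts are
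therefore independent over all pairs $(b,i)$, and each is multinomial with
$s-dh\ge s/2$ trials. By Stirling's formula, this distribution gives mass at least
$c_ps^{-(d-1)/2}$ to every integer vector with the right sum that lies within
$(d+3)\sqrt s$ of the mean in each coordinate. Here $c_p>0$ depends only on $p$. A
typical tree thus belongs to $S_i$ with probability at least
\[
c_p(\ell/\sqrt s)^{d-1}\ge c_1n^{-Ad/B},
\]
for a constant $c_1\in(0,1)$. Fix $\eta\in(0,c_1/2)$ with $2Ad\eta\le c'/2$. View a
trial of success probability $c_1n^{-Ad/B}$ as two independent stages, with
probabilities $c_1$ and $n^{-Ad/B}$. Since $B\to\infty$, at least
$\lceil\eta B\rceil$ typical trees pass the first stage with probability at least
$1/2$. The first $\lceil\eta B\rceil\le2\eta B$ of them all pass the second stage
with probability at least $n^{-2Ad\eta}\ge N_0^{-1/2}$. So at least $N_0/2$ of the
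independent events $\{|S_i|\ge\eta B\}$ have probability at least $N_0^{-1/2}/2$.
By Chebyshev's inequality, at least $\sqrt{N_0}/8$ of them occur with probability
tending to one. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Necessity is \eqref{eq:basic}, whose proof did not use the distribution of the
features. For sufficiency, note that $p_1$ has density $(d-1)(1-t)^{d-2}\le d-1$.
Hence
\[
\PP(L_1(x)\text{ is of class }i)
\le(d-1)\int_0^1\binom si t^i(1-t)^{s-i}\,dt=\frac{d-1}{s+1}=:\pi_n.
\]
With $k_n=n2^{-s}$ we have $k_n\ge mk_n/n\to\infty$. For each $n$, either
$s\ge\frac12\log_2n$ or $k_n\ge\sqrt n$. It follows that
$k_n/(\pi_n\log n)\to\infty$. The expected diameter tends to zero uniformly in
$x$, as shown in the proof of Lemma~\ref{lem:shrink}. Now apply
Proposition~\ref{prop:general} and Theorem~\ref{thm:consistency}.
\end{proof}

\section{Discussion and further work}\label{sec:disc}

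For bounded responses, uniform convergence of an honest forest at a polynomial
confidence level is decided by the average diameter, the content and the
subsampled size of its leaves. Three questions remain. First, we have no exact
criterion for unbounded responses, and Corollary~\ref{cor:unbounded} is not
claimed to be sharp. For sub-Gaussian noise without resampling, \cite{BPS} already
allows leaves of size $k\gg\log n$. One large response enters every tree that
samples it, so we expect the answer to depend on the tails. Second, as in
\cite{BL}, all trees share one division of the data into $\CI$ and $\CJ$. Our
proofs do not cover a division that is redrawn for each tree. Third,
Proposition~\ref{prop:general} applies to adaptive rules, but we have not
determined how dispersed the side lengths are under the CART criterion with random
feature selection.

\appendix

\section{Additional results}\label{sec:app}

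\subsection{A concentration inequality}

The following is a form of the inequality in \cite{Yurinskii,PS}. We include its
short proof.

\begin{lem}\label{lem:norm}
Let $\xi_1,\dots,\xi_n$ be independent bounded random vectors in a
finite-dimensional normed space. Let $y$ be a fixed vector, and put
$Z=\|\sum_i\xi_i-y\|$. For $t>0$ and $\phi(z)=e^z-1-z$,
\[
\log\E e^{t(Z-\E Z)}\le\sum_{i=1}^n\E\phi(t\|\xi_i\|).
\]
\end{lem}

\begin{proof}
Let $\mathcal F_i=\sigma(\xi_1,\dots,\xi_i)$, and let $Z_i$ be defined as $Z$ with
$\xi_i$ omitted. Put $U_i=\E[Z-Z_i\mid\mathcal F_i]$, so that $|U_i|\le\|\xi_i\|$.
Since $\E[Z_i\mid\mathcal F_i]=\E[Z_i\mid\mathcal F_{i-1}]$, the martingale
differences of $Z$ are $U_i-\E[U_i\mid\mathcal F_{i-1}]$. We have
$\phi(z)\le\phi(|z|)$, and $\phi$ increases on $[0,\infty)$. Thus
\[
\E[e^{tU_i}\mid\mathcal F_{i-1}]
\le1+t\E[U_i\mid\mathcal F_{i-1}]+\E\phi(t\|\xi_i\|)
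\le\exp\big(t\E[U_i\mid\mathcal F_{i-1}]+\E\phi(t\|\xi_i\|)\big).
\]
Iterating over $i$ proves the claim.
\end{proof}

\subsection{A union bound over the covariate space}

\begin{lem}\label{lem:rare}
Let $B$ independent trees have at most $N$ leaves each. Let $\mathcal E$ be a
measurable family of rectangles with $\PP(L_b(x)\in\mathcal E)\le\rho\le1$ for all
$b$ and $x$. If $\eta B\ge2d$, then
\[
\PP\big(\#\{b:L_b(x)\in\mathcal E\}\ge\eta B\text{ for some }x\big)
\le(BN)^d2^B\rho^{\eta B/2}.
\]
\end{lem}

\begin{proof}
Given $x$, let $z_j$ be the smallest right endpoint among the $j$th sides of the
leaves $L_b(x)$. Then $L_b(z)=L_b(x)$ for every $b$. Label the leaves of each tree
by $1,\dots,N$, with repetitions if needed. The point $z$ is specified by choosing
a tree and a label for each coordinate, and there are $(BN)^d$ such choices. For a
fixed choice, $z$ is a function of at most $d$ trees. Given those trees, the events
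$\{L_b(z)\in\mathcal E\}$ for the other trees are independent, each with
probability at most $\rho$. At least $\eta B-d\ge\eta B/2$ of them must occur, and
this has probability at most $2^B\rho^{\eta B/2}$.
\end{proof}

\end{document}
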